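# Convergence of the Iterates of Randomly Permuted Block Coordinate Descent Without Unique Minimizers, With Application to Symmetric Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Sun, Lu, Hong and Razaviyayn proved that, with probability one, all limit points of the permutation-based randomized block successive upper-bound minimization (PR-BSUM) algorithm are stationary, even if its subproblems have several solutions. We strengthen this conclusion to convergence of the whole sequence, with rates, for a class of semialgebraic problems. Neither unique subproblem solutions nor a sufficient decrease inequality is required. Our hypotheses hold for every instance of symmetric nonnegative matrix factorization (SNMF). In particular, randomly permuted exact coordinate descent for SNMF converges to a single stationary point for all data and all initial points. We also construct an SNMF instance on which the cyclic method, started anywhere in an open set, has no stationary limit point.

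**Index Terms.** Symmetric nonnegative matrix factorization, block coordinate descent, random permutation, convergence of iterates, Łojasiewicz inequality.

## I. Introduction

Many clustering methods start from a matrix of pairwise similarities. SNMF approximates this matrix by the Gram matrix of nonnegative vectors, whose entries are then read as cluster memberships. For a symmetric $M\in\mathbb R^{n\times n}$ and a rank $r$, the problem is

$$\min_{X\in\mathbb R^{n\times r},\ X\ge0}F(X)\triangleq\|M-XX^T\|^2.\tag{1}$$

Vandaele et al. [2] proposed to solve (1) by exact block coordinate descent (BCD) over the entries of $X$. Each subproblem is a quartic that can have two minimizers, so classical convergence theory does not apply. They proved that the limit is stationary provided that the iterates converge.

Shi et al. [1] addressed this difficulty by randomization. Their main theorem [1, Theorem 3.1] concerns the general BSUM scheme of [3], with a fresh random order of the blocks in every sweep. It states that every limit point is stationary with probability one (w.p.1). It gives neither convergence of the iterates nor a rate. Convergence needs further hypotheses, since exact BCD can fail to converge even on smooth convex functions [5].

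Convergence of iterates in nonconvex optimization is usually derived from the Kurdyka–Łojasiewicz inequality [6]. Xu and Yin [7] did this for shuffled prox-linear updates, and Hien, Phan and Gillis [8] for block majorization-minimization. Recently, Yang, Jiang, Liu and Yue [9] and Yang [10] obtained almost sure convergence for randomized block proximal methods. All these proofs use a *sufficient decrease* inequality

$$f(x^k)-f(x^{k+1})\ge c\|x^{k+1}-x^k\|^2\tag{2}$$

for the objective or for a Lyapunov function. This excludes the situation that motivates [1]: when a subproblem has two solutions, an update can move a long way with no decrease. Two other lines of work also leave this case aside. The tight complexity bound of Li and Sun [11] for random permutations concerns strongly convex functions. The convergent SNMF methods of [12] are applied to a penalized nonsymmetric reformulation of (1).

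This paper makes three contributions.

- We prove that the PR-BSUM iterates converge w.p.1 without (2) (Theorem 3.1). Subproblems may have several solutions, even at the limit. The new ingredient is a reordering argument, which turns any jump that survives in the limit into a rigid finite configuration called a *tie chain*.
- We prove that SNMF has no tie chains. Hence randomly permuted exact BCD, and the randomized scalar and vector BSUM methods of [1], converge for every $M$, $r$ and initial point, at least at a polynomial rate (Theorem 4.1).
- We show that cyclic exact BCD can fail on SNMF although every subproblem it meets has a unique solution (Theorem 4.2). The random order therefore provides a guarantee that the cyclic order does not have.

Section II describes the algorithm and estimates the objective values. Section III proves the main theorem, Section IV treats SNMF, and Section V concludes.

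*Notations:* $\|\cdot\|$ is the Euclidean or Frobenius norm, and $|x|=\max_i\|x_i\|$ for a vector with blocks $x_i$. We write $X_{i:}$ and $X_{:j}$ for rows and columns, and $[t]_+=\max(t,0)$. The limiting subdifferential is $\partial$. Constants in almost sure estimates may depend on the sample path.

## II. The PR-BSUM Algorithm and Its Convergence Rate

### A. The algorithm and the assumptions

Consider minimizing $f(x_1,\dots,x_m)$ over $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_m$, where each $\mathcal X_i\subset\mathbb R^{n_i}$ is closed and convex. Fix $x^0\in\mathcal X$. The first assumption is the setting of [1], with a compact level set.

**Assumption 2.1.** The functions $u_i(y;x)$ are continuous on $\mathcal X_i\times\mathcal X$, attain their minima in $y$, and satisfy

$$u_i(x_i;x)=f(x),\qquad u_i(y;x)\ge f(x_{<i},y,x_{>i}).$$

The two sides of the inequality have the same directional derivatives at $y=x_i$. The function $f$ is regular: if $f'(x;d)\ge0$ for all feasible single-block directions, then this holds for all feasible directions, that is, $x$ is stationary. The set $\mathcal L=\{x\in\mathcal X:f(x)\le f(x^0)\}$ is compact.

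> **Algorithm 1: PR-BSUM [1].** For $k=0,1,\dots$:
> 1. Draw a uniform permutation $\pi^k$ of $\{1,\dots,m\}$, independently of the past, and set $x=x^k$.
> 2. For each $i$, in the order $\pi^k$, replace $x_i$ by a minimizer of $u_i(\cdot;x)$ over $\mathcal X_i$.
> 3. Set $x^{k+1}=x$.

Exact BCD is the case $u_i(y;x)=f(x_{<i},y,x_{>i})$. Define

$$\gamma_i(x)=f(x)-\min_{y\in\mathcal X_i}u_i(y;x),\qquad\gamma=\max_i\gamma_i,\qquad\mathcal Z=\{x\in\mathcal L:\gamma(x)=0\}.$$

An update of block $i$ at $x$ lowers $f$ by at least $\gamma_i(x)\ge0$. Each $\gamma_i$ is a supremum of continuous functions, so it is lower semicontinuous. By Assumption 2.1, every point of $\mathcal Z$ is stationary. We also put

$$\Delta_k=f(x^k)-f(x^{k+1}),\qquad R_k=f(x^k)-\lim_j f(x^j),\qquad\rho_k=\sum_{j\ge k}\sqrt{\Delta_j}.$$

**Assumption 2.2.** The set $\mathcal X$ and the functions $f,u_i$ are semialgebraic, and $f$ is locally Lipschitz on $\mathcal X$.

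**Assumption 2.3.** We have $f(x)=h(x)+\sum_i g_i(x_i)$, where $\nabla h$ is locally Lipschitz and each $g_i$ is convex. There is a constant $L$ such that

$$u_i(y;x)\le f(x_{<i},y,x_{>i})+\tfrac L2\|y-x_i\|^2\quad\text{for }x\in\mathcal L,\ y\in\mathcal X_i,\ \|y-x_i\|\le1.$$

### B. The rate of the objective values

This subsection adapts standard arguments. The use of an auxiliary proximal point together with the conditional Borel–Cantelli lemma appears in [10].

Under Assumptions 2.1 and 2.2, let $\bar f$ equal $f$ on $\mathcal X$ and $+\infty$ elsewhere. We use three known facts.

1. The function $\bar f$ takes finitely many values on $\{x:0\in\partial\bar f(x)\}$ [13].
2. Near each such point $z$ we have $|f(x)-f(z)|^{\theta}\le C\operatorname{dist}(0,\partial\bar f(x))$ for some $C$ and some $\theta\in[1/2,1)$ [14].
3. A semialgebraic function of $t>0$ either vanishes for small $t$ or is asymptotic to $ct^a$ as $t\downarrow0$, with $c\ne0$ [15].

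By the first two facts and compactness, there is one $\theta\in[1/2,1)$ with the following property. For every $v\in\mathbb R$ there are $C,\eta>0$ such that

$$(f(x)-v)^\theta\le C\operatorname{dist}(0,\partial\bar f(x))\quad\text{for }x\in\mathcal L,\ v<f(x)<v+\eta.\tag{3}$$

**Lemma 2.1.** *Under Assumptions 2.1 and 2.2, there is $\alpha\ge1$ such that for every $v$ there are $c,\eta>0$ with*

$$\gamma(x)\ge c(f(x)-v)^\alpha\quad\text{for }x\in\mathcal L,\ v<f(x)<v+\eta.$$

*If Assumption 2.3 also holds, we may take $\alpha=2\theta<2$.*

The proof is in Appendix A.

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold. Then the following statements hold w.p.1.*

*(a) We have $R_k=O(k^{-1/(\alpha-1)})$ and $\gamma(x^k)=o(k^{-\beta})$ for every $0<\beta<1/(\alpha-1)$. Also, $\operatorname{dist}(x^k,\mathcal Z)=O(k^{-\beta'})$ for some $\beta'>0$.*

*(b) Under Assumption 2.3, $\rho_k=O(k^{-\kappa})$ with $\kappa=(1-\theta)/(2\theta-1)$.*

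*When $\alpha=1$, or $\theta=1/2$ in (b), the bounds on $R_k$ and $\rho_k$ mean geometric decay.*

*Proof.* Let $\xi_k=1$ if $\pi^k$ begins with the smallest index that maximizes $\gamma_i(x^k)$, and let $\xi_k=0$ otherwise. Given the past, $\xi_k=1$ with probability $1/m$. Thus the $\xi_k$ are i.i.d., and $\sum_{j<k}\xi_j\sim k/m$ w.p.1. Moreover, $\Delta_k\ge\xi_k\gamma(x^k)$.

Fix such a path. For the bound on $R_k$ we may assume that all $R_k$ are positive. Lemma 2.1 with $v=\lim_j f(x^j)$ gives $R_{k+1}\le R_k-c\xi_kR_k^\alpha$ for large $k$. For $\alpha=1$ this gives geometric decay. For $\alpha>1$, convexity of $t^{1-\alpha}$ gives

$$R_{k+1}^{1-\alpha}\ge R_k^{1-\alpha}+(\alpha-1)c\,\xi_k,$$

and summation proves the bound on $R_k$.

It follows that $\sum_k k^\beta\Delta_k\le\sum_j2^{(j+1)\beta}R_{2^j}<\infty$. The conditional Borel–Cantelli lemma [16] states that, w.p.1, a series of adapted $[0,1]$-valued variables converges if and only if the series of their conditional means does. Applied to $\xi_k\min(1,k^\beta\gamma(x^k))$, it gives $\sum_k k^\beta\gamma(x^k)<\infty$.

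The function $t\mapsto\sup\{\operatorname{dist}(x,\mathcal Z):x\in\mathcal L,\ \gamma(x)\le t\}$ is semialgebraic. It tends to zero as $t\downarrow0$, by lower semicontinuity and compactness. Hence it is $O(t^a)$ for some $a>0$, which completes (a).

For (b) with $\theta>1/2$, the Cauchy–Schwarz inequality on the intervals $[2^jk,2^{j+1}k)$ gives

$$\rho_k\le\sum_{j\ge0}\sqrt{2^jk\,R_{2^jk}}=O(k^{-\kappa}).$$

For $\theta=1/2$, use $\Delta_k\le R_k$. ∎

## III. Convergence of the PR-BSUM Iterates

If (2) held, Theorem 2.1(b) would imply convergence. Without (2), we must rule out long steps between nearly equal minima, and we must handle blocks whose curvature vanishes.

### A. Tie chains

Block $i$ is *tied* at $x$ if $x_i$ minimizes $u_i(\cdot;x)$ but is not the only minimizer.

Block $i$ is *locked* at $z$ if there is $\epsilon>0$ such that, whenever $|x-z|\le\epsilon$, any minimizer of $u_i(\cdot;x)$ within distance $\epsilon$ of $z_i$ equals $z_i$. An example is a variable at a bound with strict complementarity, as in active-set identification [17]. A locked block can still jump to a distant minimizer.

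Let $z\in\mathcal Z$ and let $\Lambda$ be a set of blocks. A *tie chain for $(z,\Lambda)$* consists of distinct blocks $c_1,\dots,c_s$, with $s\ge1$, and points $z^0=z,z^1,\dots,z^s$ of equal objective value, such that:

- **(C1)** $z^t$ is obtained from $z^{t-1}$ by replacing block $c_t$ with a different minimizer of $u_{c_t}(\cdot;z^{t-1})$;
- **(C2)** for $2\le v\le s$, block $c_v$ lies outside $\Lambda$ and is tied at each of $z^1,\dots,z^{v-1}$;
- **(C3)** $\gamma_i(z^s)=0$ for every $i\notin\Lambda$.

**Assumption 3.1.**

(a) The minimizer chosen in Step 2 depends only on $i$ and the current point $x$. It need not depend continuously on $x$.

(b) There are finite sets $\mathcal D_i\subset\mathcal X_i$ with the following property. If $z\in\mathcal Z$ and $z_i\notin\mathcal D_i$, there are $\mu,\epsilon>0$ such that $u_i(\cdot;x)$ is $\mu$-strongly convex on $\{y\in\mathcal X_i:\|y-z_i\|\le\epsilon\}$ whenever $|x-z|\le\epsilon$.

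(c) For each $z\in\mathcal Z$ there is a set $\Lambda(z)$ of blocks locked at $z$ such that $(z,\Lambda(z))$ has no tie chain.

Part (c) holds with $\Lambda(z)=\emptyset$ if the subproblems have unique solutions at the points of $\mathcal Z$. Section IV shows that it is strictly weaker than this uniqueness condition.

### B. The reordering lemma

A *word* is a list of distinct blocks, possibly empty. By Assumption 3.1(a), updating the blocks of a word $w$ in order defines a map $x\mapsto T_wx$. The largest decrease available in two sweeps is

$$\Psi(x)=f(x)-\min_{\pi,\pi'}f(T_{\pi'}T_\pi x).$$

Since no update increases $f$, every word $w$ and permutation $\pi$ satisfy

$$0\le f(x)-f(T_wx)\le\Psi(x),\qquad\gamma(x)\le\Psi(x),\qquad\gamma(T_\pi x)\le\Psi(x).\tag{4}$$

Given $z\in\mathcal Z$, call $x$ *settled* if $x_i=z_i$ for all $i\in\Lambda(z)$.

**Lemma 3.1.** *Let Assumptions 2.1 and 3.1 hold. Let $z\in\mathcal Z$, and let $y^j\in\mathcal L$ satisfy $y^j\to z$ and $\Psi(y^j)\to0$. Let $\pi$ be a permutation, and suppose that either*

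*(i) $\pi$ lists the blocks of $\Lambda(z)$ first, or*

*(ii) every $y^j$ is settled.*

*Then $T_\pi y^j\to z$, and $T_\pi y^j$ is settled for large $j$.*

*Proof.* Write $\Lambda=\Lambda(z)$. By compactness, it suffices to prove convergence along any subsequence on which $T_wy^j$ has a limit $z(w)$ for every word $w$. By (4), all $z(w)$ have objective value $f(z)$, and $z(w)\in\mathcal Z$ when $w$ is a full permutation.

Let $i$ be a block not in $w$. By continuity, $z(wi)_i$ minimizes $u_i(\cdot;z(w))$. Therefore

$$f(z)=f(z(wi))\le\min_yu_i(y;z(w))\le f(z(w))=f(z).$$

We conclude that, for $i\notin w$,

$$\gamma_i(z(w))=0,\quad\text{and}\quad z(wi)=z(w)\text{ unless }i\text{ is tied at }z(w).\tag{5}$$

*Claim. Suppose that $z(w)=z$ and $c\notin w$. If the set of blocks of $wc$ is contained in $\Lambda$, or contains $\Lambda$, then $z(wc)=z$.*

Suppose that $z(wc)\ne z$. If all blocks of $wc$ lie in $\Lambda$, then (5) shows that $z,z(wc)$ is a tie chain with $s=1$. This contradicts Assumption 3.1(c).

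If $wc$ contains $\Lambda$, extend it to a permutation one block at a time, as follows. If some unused block is not tied at the limit associated with the current word, append that block. Otherwise append any unused block.

Let $c_1=c,c_2,\dots,c_s$ be the blocks at which the limit changes, and let $z^1,\dots,z^s$ be the resulting limits. Then (C1) holds. Also (C3) holds, because $z^s\in\mathcal Z$. For $1\le t<s$, block $c_{t+1}$ is tied at $z^t$ by (5). By the extension rule, all blocks unused at that moment are then tied at $z^t$. These include $c_{t+1},\dots,c_s$, and none of them lies in $\Lambda$. So (C2) holds, and we again have a tie chain. This proves the claim.

Now suppose that $z(\pi)\ne z$. Let $wc$ be the shortest prefix of $\pi$ with $z(wc)\ne z$. In case (i), the claim applies directly and gives a contradiction.

In case (ii), the claim for the empty word gives $T_iy^j\to z$ for each $i\in\Lambda$. Since $i$ is locked and $y^j$ is settled, we have $T_iy^j=y^j$ exactly for large $j$. Form $w'$ by placing in front of $w$ all blocks of $\Lambda$ that are missing from $wc$. Then $T_{w'}y^j=T_wy^j$ for large $j$. Hence $z(w')=z$ and $z(w'c)=z(wc)\ne z$, which contradicts the claim.

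Thus $T_\pi y^j\to z$. Each block is updated only once, so all intermediate points of the sweep also tend to $z$. The definition of a locked block now shows that $T_\pi y^j$ is settled for large $j$. ∎

### C. The convergence result

**Theorem 3.1.** *Let Assumptions 2.1–2.3 and 3.1 hold. Then, w.p.1, the whole sequence $x^k$ generated by PR-BSUM converges to a stationary point $z\in\mathcal Z$. Moreover, $x_i^k=z_i$ for all $i\in\Lambda(z)$ and all large $k$, and*

$$\|x_i^k-z_i\|=O(\rho_k)=O(k^{-\kappa})\quad\text{whenever }z_i\notin\mathcal D_i.$$

*This decay is geometric if $\theta=1/2$.*

*Proof.* We first record three properties that hold w.p.1.

1. We have $\rho_k\to0$, by Theorem 2.1.
2. We have $\Psi(x^k)\to0$. Indeed, $\mathbb E[f(x^k)-f(x^{k+2})]\ge(m!)^{-2}\,\mathbb E\Psi(x^k)$, and the left side is summable.
3. For each limit point $z$ and each permutation $\pi$, there is a subsequence along which $x^k\to z$ and $\pi^k=\pi$. To see this, apply the conditional Borel–Cantelli lemma to the events $\{x^k\in B,\ \pi^k=\pi\}$, for each of the countably many balls $B$ with rational center and radius.

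Fix a path with these properties. By (4), all its limit points lie in $\mathcal Z$. Choose a limit point $z$ for which $N=\{i:z_i\notin\mathcal D_i\}$ has the largest cardinality. Choose $\mu,\epsilon>0$ that work in Assumption 3.1(b) for all $i\in N$. Shrink $\epsilon$ so that, for every $i$, no point of $\mathcal D_i\setminus\{z_i\}$ lies within distance $\epsilon$ of $z_i$.

Let $z'$ be a limit point with $|z'-z|\le\epsilon$. Then $z_i'\notin\mathcal D_i$ for $i\in N$. For $i\notin N$, maximality forces $z'_i\in\mathcal D_i$, and hence $z_i'=z_i$. By compactness, for every $\delta>0$ and all large $k$,

$$|x^k-z|\le\epsilon\quad\Longrightarrow\quad\|x_i^k-z_i\|\le\delta\ \text{ for all }i\notin N.\tag{6}$$

By Lemma 3.1(ii), every sufficiently small $\delta\in(0,\epsilon]$ has the following property, for all $y\in\mathcal L$ and all $\pi$:

$$y\text{ settled},\ |y-z|\le\delta,\ \Psi(y)\le\delta\quad\Longrightarrow\quad T_\pi y\text{ settled},\ |T_\pi y-z|\le\epsilon.\tag{7}$$

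Fix such a $\delta$. By Property 3 and Lemma 3.1(i), there are arbitrarily large $K$ for which $x^K$ is settled and $|x^K-z|\le\delta/2$. Take one so large that $\sqrt{2/\mu}\,\rho_K\le\delta/2$, and that (6) and $\Psi(x^k)\le\delta$ hold for all $k\ge K$.

We show by induction that $x^k$ is settled and $|x^k-z|\le\delta$ for all $k\ge K$. Suppose this holds up to $k$. By (7), $x^{k+1}$ is settled and $|x^{k+1}-z|\le\epsilon$. Every intermediate point of the sweep consists of blocks of $x^k$ and $x^{k+1}$, so it is also within $\epsilon$ of $z$. Local strong convexity gives

$$\tfrac\mu2\|x_i^{k+1}-x_i^k\|^2\le\Delta_k\qquad(i\in N).\tag{8}$$

The same estimate holds for the sweeps $K,\dots,k-1$. Thus $\|x_i^{k+1}-z_i\|\le\delta/2+\sqrt{2/\mu}\,\rho_K\le\delta$ for $i\in N$. For $i\notin N$, the required bound is (6). This completes the induction.

Since $\delta$ can be arbitrarily small, $x^k\to z$. The rate follows by summing the step bounds given by (8). ∎

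**Remark 3.1.** Assumption 3.1(c) cannot be dropped. Take $m=1$, $f(x)=(x^2-1)^2$ and exact minimization, choosing $-1$ when $x>0$ and $1$ otherwise. All the other assumptions hold, and the iterates alternate forever.

## IV. Application to SNMF

### A. The PR-BCD/sBSUM/vBSUM algorithms

As a function of one entry $x=X_{ij}$, the objective (1) equals a constant plus

$$\varphi_{ij}(x)=x^4+2px^2-4qx,$$

where

$$p=\sum_{l\ne j}X_{il}^2+\sum_{k\ne i}X_{kj}^2-M_{ii},\qquad q=\sum_{k\ne i}X_{kj}\Big(M_{ik}-\sum_{l\ne j}X_{il}X_{kl}\Big).\tag{9}$$

We consider three instances of Algorithm 1, taken from [1], [2].

- **PR-BCD** minimizes $\varphi_{ij}$ over $x\ge0$. Ties are broken by any rule that depends only on the entry and the current matrix, such as the rule in [2].
- **PR-sBSUM** minimizes $\varphi_{ij}(x)+2[-p]_+(x-X_{ij})^2$ over $x\ge0$.
- **PR-vBSUM** uses the rows as blocks, with one inner step per row. Put $Q=\sum_{k\ne i}X_{k:}^TX_{k:}-M_{ii}I$ and $S=[\lambda_{\max}(Q)]_+$. The upper bound adds $2d^T(SI-Q)d$ to $F$, where $d$ is the change in row $i$.

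In each case the upper bound has the form

$$\|x\|^4+2\sigma\|x\|^2-4b^Tx+\text{const},\tag{10}$$

with $\sigma=p$, $[p]_+$ and $S$, respectively.

**Lemma 4.1.** *Let $\varphi(x)=x^4+2px^2-4qx$ on $[0,\infty)$. Any minimizer $a>0$ satisfies $\varphi''(a)\ge6a^2$. If the minimizer is not unique, then the minimizers are $0$ and one number $a>0$, and*

$$p=-\tfrac32a^2,\qquad q=-\tfrac12a^3.\tag{11}$$

*Proof.* From $\varphi'(a)=0$ we obtain $0\le\varphi(0)-\varphi(a)=a^2(3a^2+2p)$. Hence $\varphi''(a)=12a^2+4p\ge6a^2$. If $0$ is also a minimizer, then $3a^2+2p=0$, and $q=a^3+pa$ gives (11). Two positive minimizers $a\ne b$ would give $\varphi-\min\varphi=(x-a)^2(x-b)^2$, which has a nonzero cubic term. ∎

Ties do occur on $\mathcal Z$. For example, take

$$r=1,\qquad M=\begin{pmatrix}1&-1/2\\-1/2&5/2\end{pmatrix}.$$

Both entries of $(1,0)^T$ are optimal, and the second can move to $1$ without changing $F$. The next lemma shows that ties nevertheless never form a chain.

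**Lemma 4.2.** *For exact BCD on (1), let $Z\in\mathcal Z$ and $\Lambda=\{(i,j):\nabla_{ij}F(Z)>0\}$. The entries in $\Lambda$ are locked at $Z$, and $(Z,\Lambda)$ has no tie chain.*

*Proof.* An entry in $\Lambda$ is zero at $Z$, and its partial derivative is positive near $Z$. So it is locked. A zero entry outside $\Lambda$ has $q=0$, and its optimality gives

$$p\ge0=q\quad\text{at }Z.\tag{12}$$

Suppose that $Z^0=Z,\dots,Z^s$ is a tie chain, with $c_1=(i,j)$. By Lemma 4.1, each move is either *up*, from zero to a positive value, or *down*, from a positive value to zero.

By (9), raising the entry $(i,j)$ of a nonnegative matrix $X$ from $0$ to $a$ changes $\varphi_{kl}(x)$ by

$$\begin{cases}2a^2x^2+4ax\sum_{k'\ne i}X_{k'j}X_{k'l},&k=i,\ l\ne j,\\[2pt]2a^2x^2+(\text{a multiple of }x),&k\ne i,\ l=j,\\[2pt]4aX_{il}X_{kj}\,x,&k\ne i,\ l\ne j.\end{cases}\tag{13}$$

The same formula applies to any other moved entry, with the opposite sign for a down move.

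*Step 1: the moved entries lie in distinct rows.* Suppose that $c_t$ and $c_v$ share a row, with $t<v$. By (13), move $t$ strictly changes the coefficient $p$ of $c_v$, and changes $-q$ weakly in the same direction. The entry $c_v$ is optimal at both $Z^{t-1}$ and $Z^t$.

If its value is $b>0$, then $b^3+pb-q=0$ at both points, which is impossible. If its value is zero, then (11) holds at $Z^t$, and either (11) or (12) holds at $Z^{t-1}$. In both cases the point with larger $p$ has strictly smaller $-q$. This is again a contradiction.

*Step 2: an up move with $v\ge2$ requires that move 1 is down and that $c_v$ lies in column $j$.* The coefficient $p$ of $c_v$ is nonnegative at $Z^0$ by (12), and negative at $Z^1$ by (C2) and (11). The assertion follows from (13) and Step 1.

*Step 3: a balance identity.* For each column $l$, define

$$\nu_l=\|X_{:l}\|^2,\qquad E_l=\tfrac14\sum_kX_{kl}\nabla_{kl}F(X)=\sum_{l'}(X_{:l}^TX_{:l'})^2-X_{:l}^TMX_{:l}.$$

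All $E_l$ vanish at any matrix whose positive entries have zero partial derivatives. In particular, they vanish at $Z^0$.

The terms of $F$ that involve column $l$ add up to $2E_l-\nu_l^2$. Since the moves preserve $F$, a move in column $l$ changes $E_l$ by half the change in $\nu_l^2$. A move in another column $l'$ changes $E_l$ by the change in $(X_{:l}^TX_{:l'})^2$. In particular, a down move increases none of the $E_l$.

*Step 4: move 1 is not down.* Suppose it is. Every positive entry of $Z^s$ then lies outside $\Lambda$, so (C3) gives $E_j(Z^s)=0$.

Move 1 strictly decreases $\nu_j$, and no down move increases it. Consider an up move $v$, to the value $a$. It takes place in column $j$, in a row that has not yet changed. Comparing its coefficient $p$ at $Z^{v-1}$ and at $Z^0$, and using (11) and (12), we get

$$\nu_j(Z^{v-1})-\nu_j(Z^0)\le-\tfrac32a^2.$$

Hence $\nu_j(Z^v)\le\nu_j(Z^0)-a^2/2$. It follows that $\nu_j(Z^s)<\nu_j(Z^0)$. All moves outside column $j$ are down, so Step 3 gives

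$$E_j(Z^s)\le\tfrac12\big(\nu_j(Z^s)^2-\nu_j(Z^0)^2\big)<0,$$

a contradiction.

*Step 5: move 1 is not up.* Suppose it is, to the value $a$. By Step 2, every later move is down. Let $c_v=(k,l)$, with $v\ge2$, have value $b>0$ at $Z^0$. Its partial derivative vanishes at both $Z^0$ and $Z^1$.

If $l=j$, the change in (13) must therefore be $2a^2(x^2-2bx)$. The tie gives $\varphi_{kl}(b)=0$ at $Z^1$. Then $\varphi_{kl}(b)=2a^2b^2>\varphi_{kl}(0)$ at $Z^0$, contrary to optimality. So $l\ne j$, and (13) gives

$$Z_{il}Z_{kj}=0.\tag{14}$$

By Step 1, neither of these two entries ever moves.

By (13) and (14), the later moves leave $\varphi_{ij}$ unchanged. So the partial derivative of $c_1$ vanishes at $Z^s$. The other positive entries of $Z^s$ lie outside $\Lambda$. Hence all $E_l(Z^s)$ vanish.

Move 1 strictly increases $E_j$, so some later move $(k,l)$ must decrease it. This requires $Z_{kj}>0$, and (14) then gives $Z_{il}=0$. Thus move 1 does not change $E_l$. The move $(k,l)$ strictly decreases $E_l$, and no down move increases it. So $E_l(Z^s)<0$, a contradiction. ∎

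**Theorem 4.1.** *Let $M$ be any real symmetric matrix, let $r\ge1$, and let $X^0\ge0$. For each of PR-BCD, PR-sBSUM and PR-vBSUM, the iterates converge w.p.1 to a stationary point $X^\infty$ of (1). With $\theta$ as in (3), w.p.1,*

$$F(X^k)-F(X^\infty)=O\big(k^{-\frac1{2\theta-1}}\big),\qquad\|X^k-X^\infty\|^2=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big).$$

*Both quantities decay geometrically if $\theta=1/2$. For PR-BCD, every entry of $X^\infty$ globally minimizes $F$ when the other entries are fixed.*

*Proof.* The polynomial $F$ is coercive, because $\|XX^T\|\ge\|X\|^2/\sqrt r$. Each upper bound adds to $F$ a nonnegative quadratic form in the step, with continuous semialgebraic coefficients. Hence Assumptions 2.1–2.3 hold.

Take $\mathcal D_i=\{0\}$. For PR-BCD, Assumption 3.1(b) follows from Lemma 4.1 and continuity, and Assumption 3.1(c) is Lemma 4.2. For the other two methods, $\sigma\ge0$. Then (10) is strictly convex and its Hessian is at least $4\|x\|^2I$, so Assumption 3.1 holds with $\Lambda=\emptyset$.

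Theorems 2.1 and 3.1 now give every assertion except the rate for blocks with limit zero. Consider such a block. If it lies in $\Lambda(X^\infty)$, it is eventually zero. Otherwise we claim that there is $C$ such that, for large $k$, all its updates from sweep $k$ onward have

$$\sigma\ge-C\rho_k.$$

Only PR-BCD needs an argument. There $p\ge0$ at $X^\infty$, by (12). In the formula (9) for $p$, entries with limit zero contribute at least their limiting value. All other entries are within $O(\rho_k)$ of their limits. This proves the claim.

Let the block move from $x$ to $y$ in sweep $j\ge k$. Expand (10) around $y$ and use the first-order optimality of $y$. This gives

$$\Delta_j\ge(\|x\|^2-\|y\|^2)^2+2(\|y\|^2+\sigma)\|x-y\|^2.$$

Suppose that $\|x\|^2\ge4C\rho_k$. If $\sigma<0$, then $x,y$ are nonnegative scalars and

$$-2\sigma(x-y)^2\le\tfrac12x^2(x-y)^2\le\tfrac12(x^2-y^2)^2.$$

So for either sign of $\sigma$ we have $\big|\|x\|^2-\|y\|^2\big|\le\sqrt{2\Delta_j}$.

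Sum this bound from sweep $k$ until the squared norm of the block first falls below $4C\rho_k$, or to infinity if it never does. Since the block tends to zero, its squared norm at the start of sweep $k$ is at most $(4C+\sqrt2)\rho_k$. Theorem 2.1(b) completes the proof. ∎

### B. Comparison with cyclic BCD

It is reported in [2] that multiple minimizers were never met in experiments and that the iterates always converged. The next result shows that the first property does not imply the second. The mechanism, a limiting cycle of ties, is due to Powell [4]. The new point is that it occurs for the objective (1).

**Theorem 4.2.** *In each of the following cases, exact BCD with a fixed cyclic order meets only subproblems with unique solutions, yet no limit point of its iterates is stationary for (1).*

*(a) $n=21$, $r=1$, a suitable symmetric $M$, the natural order, and every initial point in a nonempty open set of positive vectors.*

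*(b) $n=23$, $r=3$, a suitable nonnegative positive definite $M$, and a suitable fixed order and initial point.*

The constructions are in Appendix B. In case (a), if the initial point has a positive density on the orthant, cyclic BCD fails with positive probability, whereas PR-BCD converges w.p.1.

## V. Conclusions

We have strengthened the limit-point theorem of [1] to almost sure convergence of the PR-BSUM iterates, with rates, while still allowing subproblems with several solutions. The general theorem needs structural hypotheses beyond those of [1], and every SNMF instance satisfies them. The rates are asymptotic and depend on a Łojasiewicz exponent that we have not computed. Theorem 4.2 does not decide whether cyclic BCD can fail when $M$ is nonnegative and the entries are visited column by column.

## Appendix A: Proof of Lemma 2.1

We first note that every $z\in\mathcal Z$ satisfies $0\in\partial\bar f(z)$. Otherwise there are $c>0$ and feasible points $y^j\to z$, $y^j\ne z$, with $f(y^j)-f(z)\le-c\|y^j-z\|$. A limit of the unit directions of $y^j-z$ can be approximated by feasible directions. Since $f$ is locally Lipschitz, one of these has a negative directional derivative, contrary to stationarity. Consequently $f(\mathcal Z)$ is finite.

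If $v\notin f(\mathcal Z)$, then $\gamma$ is bounded away from zero on $\{x\in\mathcal L:|f(x)-v|\le\eta\}$ for small $\eta$, and any exponent works. If $v\in f(\mathcal Z)$, the semialgebraic function

$$t\mapsto\min\big(1,\ \inf\{\gamma(x):x\in\mathcal L,\ f(x)=v+t\}\big)$$

is positive for small $t>0$, by lower semicontinuity and compactness. It is therefore at least $ct^\alpha$ for small $t$, with some $\alpha\ge1$. The largest of these finitely many exponents proves the first assertion.

Now let Assumption 2.3 hold. For $x\in\mathcal L$, define

$$\psi_i(y)=\langle\nabla_ih(x),y-x_i\rangle+\tfrac\ell2\|y-x_i\|^2+g_i(y)-g_i(x_i).$$

Let $x_i^+$ minimize $\psi_i$ over $\mathcal X_i$. Put $\Gamma=-\sum_i\psi_i(x_i^+)$ and $d=\|x^+-x\|$. Strong convexity gives $\Gamma\ge\ell d^2/2$.

Let $L_h$ be a Lipschitz constant of $\nabla h$ on the closed unit neighborhood of $\mathcal L$. The function $\sum_i g_i$ is Lipschitz on the feasible part of that neighborhood. So we can fix $\ell\ge L+L_h$, independently of $x$, such that $\sum_i\psi_i>0$ at all feasible points at distance one from $x$. By convexity, $d\le1$.

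Assumption 2.3 now gives $u_i(x_i^+;x)\le f(x)+\psi_i(x_i^+)$, so $\Gamma\le m\gamma(x)$. The Lipschitz bound on $\nabla h$ and the optimality condition for $x^+$ give

$$f(x)-3\Gamma\le f(x^+)\le f(x),\qquad\operatorname{dist}(0,\partial\bar f(x^+))\le2\ell d\le\sqrt{8\ell\Gamma}.$$

Let $v<f(x)<v+\eta$. Applying (3) at $x^+$ whenever $f(x^+)>v$, we obtain

$$f(x)-v\le3\Gamma+[f(x^+)-v]_+\le3m\gamma(x)+C'\gamma(x)^{1/(2\theta)}.$$

Since $\gamma\le f(x^0)-\min_{\mathcal X}f$ on $\mathcal L$ and $2\theta\ge1$, the right side is at most $C''\gamma(x)^{1/(2\theta)}$. ∎

## Appendix B: Proof of Theorem 4.2

At $(p,q)=(-3/2,-1/2)$ we have $\varphi(x)=x(x-1)^2(x+2)$. After a small perturbation $(\delta p,\delta q)$, the only possible minimizers are $0$ and a critical point $a$ near $1$, which depends smoothly on $(p,q)$. Up to second-order terms,

$$a-1=\tfrac23(\delta q-\delta p),\qquad V\triangleq\varphi(a)=2\,\delta p-4\,\delta q.\tag{15}$$

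The unique minimizer is $a$ if $V<0$, and is $0$ if $V>0$.

### A. An open set of initial points

Let $\lambda=1-22(2/3)^{10}$, so that $0.6<\lambda<0.62$. Define $\beta_1,\dots,\beta_{10}$ by

$$P(\zeta)=\tfrac32(\zeta-\lambda)(\zeta+\tfrac12)^9=\tfrac32\zeta^{10}+\sum_{t=1}^{10}\beta_t\zeta^{10-t}.$$

Then $\beta_1>0>\beta_{10}$, and $P(1)=22$ gives $\sum_t\beta_t=41/2$. Index the entries modulo 21, and set

$$M_{ss}=\tfrac{23}2,\qquad M_{s,s\pm t}=2-\beta_t\quad(1\le t\le10).$$

Visit the entries in the order $0,11,1,12,2,\dots$, adding 11 each time. This is the natural cyclic order after relabeling. In it, entry $s$ is followed by $s-10$ and then by $s+1$.

Suppose that just before entry $s$ is visited, the entries $s-t$ equal $1+e_{s-t}$ for $1\le t\le10$, and all others are zero. We want entry $s$ to rise to a value $1+e_s$, and entry $s-10$ then to fall to zero. This reproduces the pattern with $s+1$ in place of $s$.

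When all perturbations vanish, both updates have $(p,q)=(-3/2,-1/2)$. By (9) and (15), to first order,

$$\tfrac32e_s=-\sum_t\beta_te_{s-t},\qquad V_{\rm up}=4\sum_t(\beta_t-1)e_{s-t},\qquad V_{\rm down}=4\sum_t(\beta_t-1)e_{s-10+t}.$$

The linear recurrence has the solution $e_s=\lambda^s$. On this solution both signs are as required, because

$$\sum_t(\beta_t-1)\lambda^{-t}=-\tfrac32-\sum_t\lambda^{-t}<0$$

and

$$\sum_t(\beta_t-1)\lambda^t=\tfrac32(1-\lambda^2)(1+\tfrac\lambda2)^9-\tfrac32-\sum_t\lambda^t>9-\tfrac32-2>0.$$

Let $\Phi$ be the smooth map $(e_{s-10},\dots,e_{s-1})\mapsto(e_{s-9},\dots,e_s)$ defined by $e_s=a-1$. Its Jacobian $J$ at the fixed point $0$ has the simple eigenvalue $\lambda$, with eigenvector $v=(1,\lambda,\dots,\lambda^9)$. The other eigenvalues equal $-1/2$. On the complementary invariant subspace $W$, choose a norm with $\|Jw\|\le0.55\|w\|$. Consider the open set

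$$\mathcal C=\{\tau v+w:\ 0<\tau<\tau_0,\ w\in W,\ \|w\|<c\tau\}.$$

On $\mathcal C$, the components of the image under $\Phi$ satisfy

$$\tau'=\lambda\tau+O(\tau^2),\qquad\|w'\|\le0.55c\tau+O(\tau^2).$$

Choose first $c$ and then $\tau_0$ small. Then $\Phi(\mathcal C)\subset\mathcal C$, $\tau'\le0.7\tau$, and $V_{\rm up}<0<V_{\rm down}$ throughout $\mathcal C$. From any point of $\mathcal C$, the algorithm therefore follows the pattern forever, with unique minimizers, and $e_s\to0$.

By continuity, every sufficiently close nonnegative initial vector makes the same choices between $0$ and $a$ in its first 42 updates, again with $V\ne0$. It then has exactly the required zero pattern, with perturbation in $\mathcal C$. This gives an open set of positive initial vectors.

Every limit point is the indicator vector of 10 or 11 cyclically consecutive entries. The partial derivative at an entry equal to one is $4(1+p-q)$. For an end entry of a run of 10, it equals $4(1-\beta_{10})>0$. For the second entry of a run of 11, it equals $4(\beta_1-\beta_{10})>0$. So no limit point is stationary.

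### B. A nonnegative positive definite matrix

Index the rows modulo 23 and the columns modulo 3. Let $M_{ii}=27/2$ and $M_{i,i\pm3}=5/2$, with all other entries zero. This matrix is nonnegative, symmetric and strictly diagonally dominant, hence positive definite. At time $t$, update the entry $(t\bmod23,\ t\bmod3)$. This is a cyclic order of all 69 entries.

At time $t$, let $y_\ell$ be the current value of the entry visited at time $t-\ell$, with $\ell$ taken modulo 69. Then (9) reads

$$p=y_{23}^2+y_{46}^2+\sum_{u=1}^{22}y_{3u}^2-\tfrac{27}2,$$

$$q=\tfrac52(y_3+y_{66})-\sum_{u=1}^{22}y_{3u}\,(y_{23}y_{3u+23}+y_{46}y_{3u+46}).$$

Both formulas are invariant under $\ell\mapsto69-\ell$.

We seek a trajectory whose update is $1+e_t$ at even times and zero at odd times. At an even time, the positive $y_\ell$ are those with $\ell=2,4,\dots,68$. Only $u=2,4,6$ then contribute to the sum in $q$. For $e=0$ we obtain $p=12-27/2=-3/2$ and $q=5/2-3=-1/2$. By symmetry, the same values occur at odd times.

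Define

$$A(\zeta)=\zeta^{46}+\sum_{w=1}^{11}\zeta^{6w},\qquad B(\zeta)=\tfrac52\zeta^{66}-\sum_{w=1}^3\big(\zeta^{6w}+\zeta^{46}+\zeta^{6w+46}\big).$$

For $e_t=\lambda^t$, with $\lambda$ to be chosen, the first-order perturbations are

$$(\delta p,\delta q)=\begin{cases}\lambda^t\,\big(2A(1/\lambda),\,B(1/\lambda)\big),&t\text{ even},\\[2pt]\lambda^{t-69}\,\big(2A(\lambda),\,B(\lambda)\big),&t\text{ odd}.\end{cases}$$

The polynomial $B-2A-3/2$ is negative at $1$ and has leading term $\zeta^{66}/2$. Choose $\lambda\in(0,1)$ so that $1/\lambda$ is a root. By (15), $e_t=\lambda^t$ then solves the linearized recurrence. The first-order values of $V$ are

$$-4\lambda^t\big(A(1/\lambda)+\tfrac32\big)<0\quad(t\text{ even}),\qquad4\lambda^{t-69}\big(A(\lambda)-B(\lambda)\big)>0\quad(t\text{ odd}).$$

The second sign follows from $A(\lambda)\ge11\lambda^{66}>B(\lambda)$.

It remains to find an exact solution with $e_t=\lambda^t(1+o(1))$. We use the classical Lyapunov–Perron argument. Write two updates as a map $e\mapsto Je+G(e)$ on $\mathbb R^{34}$, where $G(e)=O(\|e\|^2)$ and $DG(e)=O(\|e\|)$. The linear solution is $\lambda^{2s}v$ for an eigenvector $v$ of $J$. We must solve

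$$w^{s+1}-Jw^s=G(\lambda^{2s}v+w^s),\qquad s\ge s_0.$$

Choose $\omega\in(\lambda^4,\lambda^2)$ that is not the modulus of an eigenvalue of $J$, and use the norm $\sup_{s\ge s_0}\omega^{-s}\|w^s\|$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for moduli below and above $\omega$. The operator on the left has the right inverse

$$g\mapsto\Big(\sum_{s_0\le j<s}J^{s-1-j}\Pi_-g^j-\sum_{j\ge s}J^{s-1-j}\Pi_+g^j\Big)_{s\ge s_0},$$

where negative powers act on the range of $\Pi_+$. Its norm is bounded independently of $s_0$. On the unit ball, the nonlinear term has norm $O((\lambda^4/\omega)^{s_0})$ and Lipschitz constant $O(\lambda^{2s_0})$. For large $s_0$, the contraction principle gives a solution with $w^s=O(\omega^s)=o(\lambda^{2s})$.

Started at a sufficiently late time, this solution has the required strict signs of $V$. It is therefore a BCD trajectory with unique minimizers.

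Every limit point is a zero-one matrix in which, relative to some even time, $y_4=1$ and $y_1=y_7=0$. For the entry $y_4$, the terms of $q$ that contain $5/2$ vanish. So $q$ is an integer, while $p\in\frac12+\mathbb Z$. The partial derivative $4(1+p-q)$ at this positive entry is nonzero, and the limit point is not stationary. ∎
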